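# On the ergodicity of stochastic gradient descent on a finite training set

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization theory for training runs that never settle rests on two hypotheses: time averages of the loss exist and forget the initialization, and the Markov operator of training has a spectral gap. For stochastic gradient descent (SGD) on a finite training set the noise takes finitely many values, and for general non-convex losses the usual tools give neither hypothesis. We prove that, for almost every smooth loss on a torus, sufficient entropy in the minibatch noise can replace convexity, hyperbolicity and injected noise. SGD then has finitely many ergodic stationary measures, and they have differentiable densities. Time averages converge from every initialization, and the law of the iterate converges exponentially fast up to a finite period. With momentum, finiteness and convergence from almost every initial state hold at every learning rate, under an entropy condition that does not involve the learning rate. Statistical algorithmic stability of order $1/n$ follows when online SGD has a single minimal trapping region.

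## 1 Introduction

With a constant learning rate, SGD keeps moving as long as its minibatches disagree. Its output is then best described by long-time statistics. Chandramoorthy, Loukas, Gatmiry and Jegelka [1] built a generalization theory on this view. They call an algorithm *statistically algorithmically stable* (SAS) if replacing one training example barely changes the time average of each loss, and they relate SAS to a spectral gap.

That theory begins with two hypotheses. Assumption 1 of [1] asks that time averages of the loss converge to a limit independent of the initialization. The stability bound of [1] further assumes exponential convergence to equilibrium. The evidence given for the first hypothesis is an experiment on SGD with momentum. Are these hypotheses true?

The difficulty is that a finite training set yields finitely many update maps. From a fixed initialization, the law of the iterate is atomic at all times, so minorization arguments fail. On a non-convex loss, nearby orbits can separate exponentially, so contraction arguments fail too. Approximation by a diffusion leaves an error that does not vanish with time, and so cannot show that time averages exist.

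**Contributions.** We start from arbitrary smooth losses and add one small regularizer, which is independent of the data and fixed throughout training. If the minibatch gradient has enough entropy at every weight, then the following hold for almost every such regularizer.

- Finitely many absolutely continuous measures describe the time averages of almost every run (Theorem 1). With momentum, the learning rate is arbitrary.
- With more entropy, every initialization is covered and convergence is exponential. The only obstruction to ergodicity is the presence of two disjoint regions that training cannot leave (Theorem 2).
- If that obstruction is absent for online SGD, then a large training set is ergodic and SAS with coefficient $O(1/n)$, with probability tending to one (Theorem 3).

All three results come from one estimate: a function oscillating at frequency $|\xi|$ is damped after about $\log\log|\xi|$ steps (Proposition 4).

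### 1.1 Related work

**SGD as a Markov chain.** Ergodicity is known for strongly convex losses [2] and for non-convex losses when the noise has a density component [3]. Time-uniform stability for non-convex losses has been proved with added noise [4], and large deviations describe the small-step limit [5]. The closest result for finite data that we know is by Shirokoff and Zaleski [6]. They obtain finitely many invariant measures and geometric convergence for *separable* losses, using monotonicity in each coordinate. Fractal invariant measures and attractors are related to generalization in [7, 8].

**Random diffeomorphisms.** Palis [9] conjectured that typical deterministic systems have finitely many physical measures, which describe almost every orbit. Araújo [10] proved the analogue for absolutely continuous noise. For finitely supported noise in higher dimensions, the results we know use algebraic structure [11], hyperbolicity on surfaces [12], or volume preservation together with expansion on average [13]. Our maps need none of these properties. For contracting affine maps, almost sure absolute continuity goes back to work on Bernoulli convolutions [14].

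**Sources of the technique.** Our meaning of "almost every" follows Hunt, Sauer and Yorke [15]. Perturbing a map along a finite orbit is a method of Kaloshin and Hunt [16], and Gossart [17] used Gaussian perturbations to study transfer operators. The plan of our proof comes from expander graphs. There, random signs on a graph with few short cycles give a spectral gap [18, 19], and logarithmically many random generators suffice [20]. The identity in Section 4 resembles an operator renewal equation [21].

## 2 Minibatch descent as a random dynamical system

### 2.1 The algorithm

Weights lie in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Distances use the maximum norm, and Lipschitz constants use the Euclidean norm. Fix integers $s\ge d+2$ and $r\ge4s$.

The batch losses $L_0,L_1,\dots$ are drawn independently from a distribution $\nu$ on a bounded subset of $C^r(\mathbb T^d)$. The main example is $\nu_S$. For a training set $S=(z_1,\dots,z_n)$, this is the law of $\frac1m\sum_{i\in\Xi}\ell(z_i,\cdot)$, where $\Xi$ is a uniformly random set of $m$ indices.

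Given a learning rate $\eta>0$, a momentum $\gamma\in[0,1)$ and a regularizer $\omega$, the update is

$$v_{t+1}=\gamma v_t-\eta\nabla(L_t+\omega)(w_t),\qquad w_{t+1}=w_t+v_{t+1}.\tag{1}$$

The state is $x_t=(w_t,v_t)$ if $\gamma>0$, and $x_t=w_t$ if $\gamma=0$. We write $x_{t+1}=\phi_{L_t}(x_t)$ and $x_t=\Phi_t(x_0)$.

Fix $\varepsilon_0>0$. We require that, whenever $\|\omega\|_{C^3}\le3\varepsilon_0$, each $\phi_L$ is a diffeomorphism and $\phi_L^{\pm1}$ are $\Lambda$-Lipschitz, for some $\Lambda>1$. With momentum this is automatic at every learning rate. Without momentum it holds if $\eta\|\nabla^2(L+\omega)\|\le1-1/\Lambda$. Set

$$J=\gamma^{-d}\ \text{ if }\gamma>0,\qquad J=\Lambda^d\ \text{ if }\gamma=0,$$

so that $|\det D\phi_L|\ge1/J$.

If $\gamma>0$, choose $V$ with $\eta\|\nabla(L+\omega)\|_\infty<(1-\gamma)V$ for all these $L$ and $\omega$. Then $\Omega=\mathbb T^d\times[-V,V]^d$ is forward invariant. If $\gamma=0$, let $\Omega=\mathbb T^d$. A *trap* is a nonempty closed subset of $\Omega$ that $\phi_L$ maps into itself for $\nu$-almost every $L$.

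### 2.2 Noise entropy and typical losses

**Assumption N.** There are $\alpha,\rho_*>0$ such that, for all $w\in\mathbb T^d$, $g\in\mathbb R^d$ and $c\in\{1,\gamma\}$,

$$\nu\{L:\operatorname{dist}(\eta\nabla L(w),\,g+c\mathbb Z^d)\le\rho_*\}\le\alpha .$$

We call $\log(1/\alpha)$ the *noise entropy*. For a finite training set, compactness gives the assumption a simple meaning: at no weight do more than a fraction $\alpha$ of the minibatches produce the same step modulo $c\mathbb Z^d$. The gradients need not span $\mathbb R^d$.

For typical data one can take $\alpha=2/\binom nm$. Indeed, three distinct minibatches have affinely independent indicator vectors, so their agreement imposes $2d$ independent conditions, while $w$ has only $d$ coordinates. Hence no three agree anywhere after almost every perturbation of the $n$ losses by trigonometric polynomials of degree one.

To define a typical regularizer, fix any $a>0$. Let $(e_j)$ be the real Fourier basis, normalized in the Sobolev space $H^r(\mathbb T^d)$, and put

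$$\omega=a\sum_j g_je_j,\qquad g_j\ \text{independent standard Gaussians}.$$

Almost surely $\omega\in H^{r'}$ for all $r'<r-d/2$, so $\omega\in C^{2s+2}$. Call $\omega$ *admissible* if $\|\omega\|_{C^3}<\varepsilon_0$. This event has positive probability, which tends to one as $a\to0$. The regularizer is drawn once, and our conclusions concern that single realization.

## 3 Noise entropy implies statistical convergence

### 3.1 Ergodicity and exponential mixing

Assumption N is in force throughout. The *empirical measure* of a run is $\frac1t\sum_{k<t}\delta_{x_k}$.

**Theorem 1.** *Suppose that*

$$\log(1/\alpha)\ge2000\,(\log J+\log 4r).\tag{2}$$

*For almost every admissible $\omega$, there are finitely many absolutely continuous ergodic stationary measures $\mu_1,\dots,\mu_K$ on $\Omega$ with the following properties.*

1. *For Lebesgue-almost every $x_0\in\Omega$, the empirical measure almost surely converges weakly to one of the $\mu_i$.*
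2. *There are an integer $\tau\ge1$ and $\lambda<1$ such that, if $x_0$ has a smooth density supported in $\Omega$, the density of $x_t$ is within $O(\lambda^t)$ in $L^2$ of a $\tau$-periodic sequence.*

With momentum, (2) involves neither the learning rate nor the curvature of the loss. The theorem therefore applies beyond the edge of stability and to chaotic training.

**Theorem 2.** *Suppose that*

$$\log(1/\alpha)\ge2000\,(\log J+s\log\Lambda+\log4r).\tag{3}$$

*For almost every admissible $\omega$, the following also hold.*

1. *Every stationary measure on $\Omega$ is a convex combination of the $\mu_i$ and has a density in $H^s$. The supports of the $\mu_i$ are disjoint, and they are exactly the minimal traps.*
2. *From every $x_0\in\Omega$, the empirical measure almost surely converges to one of the $\mu_i$. The probability $h_i(x_0)$ that the limit is $\mu_i$ is continuous in $x_0$.*
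3. *There are $C<\infty$ and $\lambda<1$ such that, in the Wasserstein distance,*

$$\sup_{x_0\in\Omega}W_1\Big(\frac1\tau\sum_{k<\tau}\operatorname{Law}(x_{t+k}),\ \sum_ih_i(x_0)\mu_i\Big)\le C\lambda^t .$$

Thus Assumption 1 of [1] holds for all continuous observables if and only if there is one minimal trap. Within each minimal trap it always holds. Part 3 gives, on the full state space and up to the period, the uniform exponential convergence postulated in [1]. Both theorems are proved in Appendix C.

**Remark 1** (The hypotheses cannot simply be dropped). Let $\gamma>0$ and $\log\binom nm<\log J$. The states reachable from $\Omega$ in $t$ steps have volume at most $(\binom nm/J)^t|\Omega|\to0$, so every stationary measure is singular. For typical data, (2) is therefore sharp up to the absolute constant and the term $\log4r$. Some genericity is also needed. If $\omega=0$ and the losses ignore one coordinate, there is a continuum of ergodic stationary measures.

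### 3.2 Consequences for statistical stability

Fix the batch size $m$, and assume $\sup_z\|\ell(z,\cdot)\|_{C^r}<\infty$. Let $\nu_{\mathcal D}$ be the law of the average loss of $m$ fresh samples from the data distribution $\mathcal D$. This law defines online SGD.

**Theorem 3.** *Let $\alpha$ satisfy (3), and let $\nu_{\mathcal D}$ satisfy Assumption N with $\alpha/2$ in place of $\alpha$. Let $\mathcal O$ be the set of admissible $\omega$ for which online SGD has one minimal trap. Draw $S\sim\mathcal D^n$ independently of $\omega$.*

*There is a finite $C(\omega)$, independent of $n$, such that the following hold for $\omega\in\mathcal O$, outside a set of pairs $(\omega,S)$ whose probability tends to zero as $n\to\infty$.*

1. *For every $z$, the time average of $\ell(z,w_t)$ under SGD on $S$ converges almost surely to a number $\langle\ell_z\rangle_S$, which is the same for every $x_0\in\Omega$.*
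2. *For every $z$, every $S'$ differing from $S$ in one example, and every initial state in $\Omega$, SGD on $S'$ almost surely satisfies*

$$\limsup_{t\to\infty}\Big|\frac1t\sum_{k<t}\ell(z,w'_k)-\langle\ell_z\rangle_S\Big|\le C(\omega)\frac mn .$$

The proof is in Appendix D.

**Remark 2** (Large learning rates induce ergodicity). This effect is suggested in Remark 1 of [1]. Let $\gamma>0$. Suppose that, for every $w$, the law of $\nabla L(w)$ under $\nu_{\mathcal D}$ has no atoms and its support contains a cube of side $b$. By compactness, $\alpha$ can be taken arbitrarily small.

If $\eta b\ge1$, any two states can be steered together. One step makes their weights equal. Each later step replaces their velocity difference $\Delta v$ by $\gamma\Delta v$ rounded toward zero in each coordinate. This keeps the weights equal on the torus and eventually gives $\Delta v=0$. Hence any two traps meet, and Theorem 3 applies with $\mathcal O$ containing every admissible $\omega$.

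## 4 An operator explanation

If $\gamma=0$, put $X=\mathbb T^d$ and $\kappa=1$. If $\gamma>0$, regard $\Omega$ as a subset of the torus $X=\mathbb T^d\times(\mathbb R/(2V+4)\mathbb Z)^d$. In that case choose a smooth $\kappa(v)\in[0,1]$ that equals $1$ on $[-V,V]^d$ and is supported in $(-V-1,V+1)^d$. Define

$$Pf=\kappa\cdot\mathbb E_{L\sim\nu}[f\circ\phi_L].$$

On $\Omega$, this is the Markov operator of (1). Function spaces below are taken over $X$. For $k\ge1$,

$$\|P^k\|_{L^2}\le J^{k/2},\qquad\|P^k\|_{H^{\pm2s}}\le Ck^C\Lambda^{2sk}J^{k/2}.\tag{4}$$

The first bound is a change of variables. For the second, the chain rule bounds the derivatives of order $j$ of $\Phi_k^{\pm1}$, of their log-Jacobians, and of the product of cutoffs by $Ck^C\Lambda^{jk}$. Apply this to $P^k$ and its transpose on $H^{2s}$.

Put $A=(4r)^9$. Let $\Pi_t$ be the Fourier projection onto the frequencies $\exp(A^{2t})\le|\xi|<\exp(A^{2t+2})$.

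**Proposition 4.** *Under (2), there is a summable sequence $(\pi_t)$ such that*

$$\Pr\Big(\omega\text{ is admissible and }\|P^{2t+2}\Pi_t\|_{L^2}>\big(J^{1/2}\alpha^{1/500}\big)^{2t+2}\Big)\le\pi_t .$$

*The sequence depends on $\nu$ only through the constants of Section 2.*

The proof, in Appendices A and B, has two parts. First, at a doubly exponentially small spatial scale, an orbit rarely hits a prescribed point or returns to its own past. Second, the regularizer gives the cells at that scale independent small shifts, which produce cancellation at high frequencies. Matrix concentration makes this cancellation uniform over all functions, at a cost of about $\sqrt{\log|\xi|}$. The entropy of $t$ minibatches pays that cost.

The proposition gives each band of frequencies its own damping time. This is enough for a spectral gap.

**Proposition 5.** *Assume (2), let $|u|\le s$, and suppose $\theta:=J^{1/2}\alpha^{1/1000}\Lambda^{|u|}<1$. For almost every admissible $\omega$, the series $\sum_kz^kP^k$ extends meromorphically to $|z|<1/\theta$ as an operator $H^u\to H^{u-1/2}$. In the same operator norm,*

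$$P^k=\sum_jz_j^{-k}F_j+O(\lambda^k),\tag{5}$$

*where $\lambda<1$, the sum is finite, the $z_j$ are distinct with $|z_j|=1$, and each $F_j$ has finite rank.*

*Proof.* By the Borel–Cantelli lemma, almost every admissible $\omega$ satisfies $\|P^{2t+2}\Pi_t\|_{L^2}\le(J^{1/2}\alpha^{1/500})^{2t+2}$ for all $t\ge t_0(\omega)$. Interpolation with (4) gives

$$\|P^{2t+2}\Pi_t\|_{H^u}\le Ct^C\theta^{2t+2}.\tag{6}$$

Let $\Pi=I-\sum_{t\ge t_0}\Pi_t$, which has finite rank. Define

$$R(z)=zP\Pi+\sum_{t\ge t_0}(zP)^{2t+2}\Pi_t,\qquad E(z)=\Pi+\sum_{t\ge t_0}\ \sum_{k<2t+2}(zP)^k\Pi_t .$$

By (6), $R(z)$ is a norm-convergent sum of finite-rank operators on $H^u$ for $|z|<1/\theta$. It is therefore compact and holomorphic there, and $R(0)=0$.

The map $E(z):H^u\to H^{u-1/2}$ is entire, because its $t$-th term has norm at most $(C+C|z|)^{2t+2}\exp(-A^{2t}/2)$. Telescoping gives

$$(I-zP)E(z)=I-R(z).\tag{7}$$

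We use the analytic Fredholm theorem [22, Appendix C]. It says that if $R$ is a holomorphic family of compact operators on a connected domain and $I-R$ is invertible somewhere, then $(I-R)^{-1}$ is meromorphic with finite-rank principal parts. Hence $E(z)(I-R(z))^{-1}$ is the required extension.

For smooth $f$ we have $\|P^kf\|_\infty\le\|f\|_\infty$. Smooth functions are dense, so the extension has no poles in $|z|<1$ and only simple poles on $|z|=1$. Subtract the corresponding terms $F_j/(1-z/z_j)$ and apply Cauchy's estimate on a slightly larger circle. This gives (5). ∎

## 5 Discussion and conclusion

We have shown that the dynamical hypotheses behind SAS hold for typical smooth losses with enough minibatch noise, apart from multiple traps and a finite period.

*The noise can be purely discrete.* Started from a point, the chain remains atomic, so its total variation distance from every $\mu_i$ is always one. Under (3), it nevertheless approaches a measure with a differentiable density exponentially fast in the weak sense.

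*The gap is not quantified.* Metastability can make $\lambda$ very close to one. The constant in Theorem 3 may depend badly on the dimension and the learning rate. We have not optimized the number $2000$.

*Some regimes remain open.* Conditions (2) and (3) exclude full-batch descent, and also models that interpolate the data, since all minibatch gradients agree at an interpolating weight. Without momentum, we need the update maps to be invertible.

## Appendix A. Orbits rarely collide

In Appendices A and B, $t$ is large and

$$T=2t+2,\qquad\delta=1/\lceil\exp(A^t)\rceil .$$

Constants $C$ are independent of $t$ and depend on $\nu$ only through the constants of Section 2.

**Lemma 6.** *Assume (2). Outside an event of probability at most $e^{-t}$, every $\omega$ with $\|\omega\|_{C^3}\le3\varepsilon_0$ has the following property. For every initial state $x$ with $|v|\le V+1$ and every $y\in\mathbb T^d$, each event below has probability at most $2\alpha^{t/16}$ over the minibatches.*

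- *(a) $\operatorname{dist}(w_k,y)\le\sqrt\delta$ for some $k\in[t,T]$.*
- *(b) $\operatorname{dist}(w_k,w_l)\le\sqrt\delta$ for some $k\in[t,T]$ and $0\le l<k$.*
- *(c) For a given $k\in\{t+1,t+2\}$, the weight component of $\Phi_k^{-1}(x)$ is within $2\delta$ of $y$.*

*Proof.* Lift the weights to $\mathbb R^d$, with $w_0\in[0,1]^d$ and $w_{-1}=w_0-v_0$. Then

$$w_{k+1}=(1+\gamma)w_k-\gamma w_{k-1}-\eta\nabla(L_k+\omega)(w_k).\tag{8}$$

We prove (a) and (b) for every $\gamma\ge0$ with $\gamma\ne1$, using only the case $c=1$ of Assumption N. Up to time $T$, the lifted weights are bounded by $e^{Ct}$ and are $e^{Ct}$-Lipschitz in $x$.

**Step 1: four runs.** Take four independent sequences of $T$ batch losses and run each from $x$. List the positions $w_0,\dots,w_T$ of the first run, then those of the second, and so on. This gives $y_1,\dots,y_N$ with $N=4(T+1)$. Let $D_j$ be the distance on the torus from $y_j$ to the earlier entries, with $D_1=\infty$. Put

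$$\rho_0=e^{-t^2},\qquad\rho_{i+1}=\rho_i^{4r}.$$

Since $N=8t+12$ and $A=(4r)^9$, we have $2\sqrt\delta\le\rho_{N+1}$.

For each $j$, let $Z_j\subset\mathbb R^d$ consist of the points $y_l+e$ and the solutions $y$ of the equations

$$c_0y+c_1y_{l_1}+c_2y_{l_2}+c_3y_{l_3}+\eta\nabla(L-L')(y_{l_4})=e+\gamma e'.\tag{9}$$

The parameters range over the following choices:

- the indices $l,l_1,\dots,l_4$ are less than $j$;
- $L$ and $L'$ are among the $4T$ sampled losses;
- $e,e'\in\mathbb Z^d$ have size at most $\exp(Ct)$, for a sufficiently large $C$;
- $c_0\in\{1,-1,\gamma,\gamma+1,\gamma-1\}\setminus\{0\}$, and $c_1,c_2,c_3\in\{0,\pm1,\pm\gamma\}$.

Thus $|Z_j|\le e^{Ct}$, and each element of $Z_j$ is a $C$-Lipschitz function of earlier entries.

Call $y_j$ *$i$-exceptional* if it is not first in its run, $D_{j-1}>\rho_i$, and $\operatorname{dist}(y_j,Z_j)\le t^2\rho_{i+1}$. Call the four sequences *tame* if, for every $x$ and every $0\le i\le N$, at most two entries are $i$-exceptional.

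**Step 2: most sequences are tame.** Fix the sequences and $x$, and reveal $\nabla\omega(y_1),\nabla\omega(y_2),\dots$ in order. Each query point is determined by the earlier answers. The conditional law of the next answer is therefore Gaussian, with the same covariance as for nonrandom query points.

Suppose $D_{j-1}>\rho_i/2$. For any unit vector $b$, there is a bump function $h$ such that $\nabla h(y_{j-1})=b$, the gradient of $h$ vanishes at all earlier entries, and $\|h\|_{H^r}\le C\rho_i^{-r}$. The Gaussian component of $\omega$ along $h$ is independent of gradient observations at those earlier points. So the conditional covariance of $\nabla\omega(y_{j-1})$ is at least $C^{-1}\rho_i^{2r}I$.

The set $Z_j$ is known before this gradient is revealed. By (8), the conditional probability that $y_j$ falls within $Ct^2\rho_{i+1}$ of $Z_j$ is at most

$$e^{Ct}(\rho_{i+1}/\rho_i^r)^d=e^{Ct}\rho_{i+1}^{3d/4}.$$

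Choose a net of at most $e^{Ct}\rho_{i+1}^{-2d}$ initial states such that moving $x$ to the net moves every entry by at most $\rho_{i+1}$. Three $i$-exceptional entries for some $x$ then give three of the preceding events at a net point. Summing over the net, the indices and $i$, we obtain

$$\Pr_\omega\big(\|\omega\|_{C^3}\le3\varepsilon_0,\text{ not tame}\big)\le\sum_ie^{Ct}\rho_{i+1}^{9d/4-2d}\le e^{Ct-t^2}.$$

By Fubini's theorem and Markov's inequality, outside a set of $\omega$ of probability $e^{-t}/2$, the sequences are tame with probability at least $1-\alpha^{t/4}$. Fix such an $\omega$, and fix $x$.

**Step 3: a late collision constrains a whole run.** Let $\mathcal E$ be the event that each of runs 2, 3 and 4 has a position, at some time in $[t,T]$, within $2\sqrt\delta$ of an earlier entry. Suppose that $\mathcal E$ occurs and the sequences are tame.

One of the $N+1$ intervals $(\rho_{i+1},\rho_i]$, $0\le i\le N$, contains no $D_j$. Fix this $i$. Call $y_j$ *new* if $D_j>\rho_i$, and *old* otherwise. Each entry is within $N\rho_{i+1}$, on the torus, of a unique new entry. We call that entry its *representative*; it does not come later in the list.

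An old entry that directly follows a new one in the same run is exceptional. Among runs 2, 3 and 4, some run $q$ has no exceptional entry. This run has an old position at a time at least $t$, so its positions $w_0,\dots,w_t$ are all old. Their representatives lie in earlier runs.

Let $M$ consist of those entries of the earlier runs that are of one of four types:

- exceptional;
- directly before an exceptional entry;
- last in a run;
- new, but not directly preceded in their run by a new entry.

The last type marks the start of a maximal string of new entries. Such a string ends at the end of a run or just before an exceptional entry. Hence $|M|\le2+2+3+5=12$.

For $1\le k<t$, let $z^-,y,z^+$ be the representatives of the positions $w_{k-1},w_k,w_{k+1}$ of run $q$.

*Claim. If none of $z^-,y,z^+$ belongs to $M$, then $z^+$ is the successor of $y$ in the list.*

Since $y\notin M$, it has a predecessor $y^-$ and a successor $y^+$ in its run, and $y^+$ is not exceptional. Subtract (8) at $y$ from (8) at $w_k$. The regularizer cancels up to a small error, leaving

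$$z^+-y^++\gamma(z^--y^-)+\eta\nabla(L-L')(y)=e+\gamma e'+O(N\rho_{i+1})$$

for two sampled losses and two lattice vectors of the permitted size.

Suppose that $z^+$ and $y^+$ are different entries. Let $y_j$ be the latest of $z^+,y^+,z^-$ in the list, omitting $z^-$ if $\gamma=0$. It comes after both $y$ and $y^-$. Its total coefficient in the last display is nonzero, and is one of $1,-1,\gamma,\gamma+1,\gamma-1$. So $y_j$ is within $CN\rho_{i+1}\le t^2\rho_{i+1}$ of a solution of (9).

The entry $y_j$ also directly follows a new entry in its run, because $y$ is new and $z^\pm\notin M$. Hence $y_j$ is exceptional. But none of $z^+,y^+,z^-$ is exceptional, which proves the claim.

**Step 4: counting.** Fix $q$, $i$ and the indices of $M$; there are at most $CN^{13}$ choices. Condition on the runs before $q$, and divide the times $1,\dots,t$ into $\lfloor t/3\rfloor$ disjoint consecutive triples.

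By the claim, each triple contains a time at which run $q$ lands within $N\rho_{i+1}$ of one of at most 13 targets. The targets are the entries of $M$ and the successor of the representative of the previous position. They are known before the corresponding minibatch is drawn. By Assumption N, such a landing has conditional probability at most $13\alpha$. Therefore

$$\Pr(\mathcal E)\le\alpha^{t/4}+CN^{13}(39\alpha)^{\lfloor t/3\rfloor}\le2\alpha^{t/4},$$

where we used $\alpha<39^{-4}$.

If all four runs satisfy (a), then $\mathcal E$ occurs, and the same is true for (b). The runs are independent, so taking fourth roots proves both bounds.

**Step 5: reversing time.** If $\gamma=0$, event (c) implies $\operatorname{dist}(\Phi_k(y),x)\le2\Lambda^T\delta\le\sqrt\delta$, and (a) applies.

If $\gamma>0$, solving (8) for $w_{k-1}$ gives the same recursion with parameters $1/\gamma$ and $\eta/\gamma$. Its noise condition is the case $c=\gamma$ of Assumption N. The state at time $k$ determines $(w_{k-1},w_k)$, and $w_0$ is reached from this pair in $k-1\in[t,T]$ reversed steps. So (c) follows from (a) for the reversed recursion, after excluding another set of $\omega$ of probability $e^{-t}/2$. ∎

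## Appendix B. Proof of Proposition 4

**Step 1: a negligible extra perturbation.** For $c\in\delta\mathbb Z^d/\mathbb Z^d$, let $Q_c$ be the open cube of radius $\delta$ about $c$. Choose smooth $[0,1]$-valued functions, with derivatives of order $j$ bounded by $C\delta^{-j}$, as follows:

- the $\psi_c$ form a partition of unity, and $\psi_c$ is supported in $Q_c$;
- $\psi'_c=1$ on $Q_c$, with support in $2Q_c$;
- $\psi''_c=1$ on $2Q_c$, with support in $3Q_c$.

Put $\sigma=\delta^{r+2}$. Let $\zeta_c\in\mathbb R^d$ be independent with density $\sigma^{-d}\varphi(\cdot/\sigma)$, where $\varphi$ is a fixed smooth, compactly supported density. Define

$$\zeta(w)=\sum_c\psi'_c(w)\,\zeta_c\cdot(w-c).$$

Every realization satisfies $\|\zeta\|_{C^r}\le C\delta^3$. By the Cameron–Martin formula and Pinsker's inequality, translating $\omega$ by a function $h$ changes its law by at most $\|h\|_{H^r}/(2a)$ in total variation. The laws of $\omega+\zeta$ and $\omega$ therefore differ by at most $C\delta^3$.

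If $\omega+\zeta$ is admissible, then $\|\omega\|_{C^3}<2\varepsilon_0$. Fix any such $\omega$ that satisfies Lemma 6, and let $P$ now be the operator for $\omega+\zeta$. It suffices to prove that

$$\mathbb E_\zeta\|P^T\Pi_t\|\le C\sqrt t\,J^{T/2}\alpha^{t/200},\tag{10}$$

where unmarked norms are operator norms on $L^2$. Markov's inequality then gives the proposition, with $\pi_t=C\delta^3+e^{-t}+C\sqrt t\,\alpha^{t/1000}$ for large $t$.

Over $T$ steps, forward or backward, the perturbation moves an orbit by at most $e^{Ct}\delta^3\le\delta$. This remains true if a different realization of $\zeta$ is used at each step.

**Step 2: localized operators are small.** Consider an operator $Gf(x)=\mathbb E[W(x)f(\Phi_kx)]$, where the weight $W\in[0,1]$ may depend on the minibatches. Cauchy–Schwarz and a change of variables give

$$\|G\|^2\le J^k\,\sup_x\mathbb E\,W(x)\ \sup_{x'}\mathbb E\,W(\Phi_k^{-1}x').\tag{11}$$

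Put $\epsilon^2=2\alpha^{t/16}$. Let $G_k$ be a product of $k$ copies of $P$, each with an arbitrary realization of $\zeta$, interleaved with multiplications by $[0,1]$-valued functions. Lemma 6 and (11) give $\|G_k\|\le J^{k/2}$ and

$$\|G_k1_{Q_c}\|\le\epsilon J^{k/2}\quad(k=t,t+1),\qquad\|1_{Q_c}G_k\|\le\epsilon J^{k/2}\quad(k=t+1,t+2).\tag{12}$$

The indicators act on the weight coordinate. The same bounds hold for averages of such products.

**Step 3: decoupling the two middle steps.** Independently color each grid point red with probability $p=\alpha^{t/100}$, blue with probability $p$, and otherwise leave it uncolored. A colored point is *active* if no other colored point lies within $10\delta$ of it. Set

$$\chi=1-\sum_{c\text{ active}}\psi''_c,\qquad B=(\chi P)^t,\qquad U_c=\psi_cP,$$

$$U=\sum_{c\text{ active red}}U_c,\qquad U'=\sum_{c\text{ active blue}}U_c .$$

For fixed $\zeta$, the operator $p^{-2}\mathbb E_{\rm col}[BUU'B]$ is $P^T$ with an additional path weight $W\in[0,1]$. This weight is $p^{-2}$ times the expectation, over colorings, of

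$$\sum_{c\text{ active red}}\ \sum_{c'\text{ active blue}}\psi_c(w_t)\,\psi_{c'}(w_{t+1})\prod_{k<T,\ k\ne t,t+1}\chi(w_k).$$

Suppose that each of $w_t$ and $w_{t+1}$ is more than $100\delta$ from every other position of the path. Take $c,c'$ with $\psi_c(w_t)\psi_{c'}(w_{t+1})>0$, and condition on $c$ being red and $c'$ blue. With probability at least $1-Ctp$, no other grid point within $20\delta$ of the path is colored. In that case $c$ and $c'$ are active, and all the factors $\chi(w_k)$ equal one. Hence $W\ge1-Ctp$.

By Lemma 6(b), the remaining paths have probability at most $\epsilon^2$. So (11) gives

$$\big\|P^T-p^{-2}\mathbb E_{\rm col}[BUU'B]\big\|\le J^{T/2}(Ctp+\epsilon^2)^{1/2}.\tag{13}$$

Now fix the coloring and all $\zeta_c$ at inactive points. Then $B$ is deterministic. For each active $c$, the operator $U_c$ depends only on $\zeta_c$, which shifts the gradient on $Q_c$ by the constant vector $\zeta_c$. With expectations taken over the active variables, write

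$$BUU'B=B(U-\mathbb EU)U'B+B(\mathbb EU)(U'-\mathbb EU')B+B(\mathbb EU)(\mathbb EU')B.\tag{14}$$

**Step 4: the fluctuating terms.** We use the matrix Khintchine inequality [23, Theorem 4.1.1]. For $d_1\times d_2$ matrices $Y_c$ and independent uniform signs, it states that

$$\mathbb E\Big\|\sum_c\pm Y_c\Big\|\le\sqrt{2\log(d_1+d_2)}\ \max\Big\{\Big\|\sum_cY_cY_c^*\Big\|,\Big\|\sum_cY_c^*Y_c\Big\|\Big\}^{1/2}.$$

For the first term of (14), condition on the blue variables. The operators $Y_c=BU_cU'B\Pi_t$, indexed by the active red points, are then independent. The corresponding cubes $Q_c$ are disjoint, so the $U_c$ have orthogonal ranges. By (12),

$$\Big\|\sum_cY_cY_c^*\Big\|\le\|B\|^2\max_c\|U_cU'B\|^2\le\epsilon^2J^T,$$

$$\Big\|\sum_cY_c^*Y_c\Big\|\le\max_c\|B1_{Q_c}\|^2\,\|UU'B\|^2\le\epsilon^2J^T .$$

The rank of $\Pi_t$ is at most $\exp(CA^{2t})$. For fixed $\zeta$, the ranges of the $Y_c$ span a space whose dimension is at most $\delta^{-d}$ times this rank. Symmetrization and the Khintchine inequality therefore give

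$$\mathbb E\|B(U-\mathbb EU)U'B\Pi_t\|\le CA^t\epsilon J^{T/2}.$$

The second term of (14) satisfies the same bound. To see this, take $Y_c=B(\mathbb EU)U_cB\Pi_t$ over the active blue points and use (12) with $k=t+1$.

**Step 5: the averaged term.** We claim that $(\mathbb EU)(\mathbb EU')$ has an integral kernel whose $C^1$ norm in the final state is at most $\delta^{-C}$.

If $\gamma=0$, the last step adds noise with a smooth density at scale $\eta\sigma$, which proves the claim. If $\gamma>0$, fix the initial state, the two minibatches and the two active points. The next two velocities $(v_1,v_2)$ have a joint density that is a product of two rescaled copies of $\varphi$, evaluated at arguments with bounded derivatives. The cutoffs contribute factors of $C^1$ norm at most $C/\delta$. The change of variables from $(v_1,v_2)$ to the final state $(w_0+v_1+v_2,v_2)$ is affine and preserves volume. Summing over active points and averaging over minibatches proves the claim.

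Consequently, $\|(\mathbb EU)(\mathbb EU')\|_{H^{-1}\to L^2}\le\delta^{-C}$. By duality, $\|B\|_{H^{-1}}\le(C/\delta)^t$. We also have $\|\Pi_t\|_{L^2\to H^{-1}}\le C\exp(-A^{2t})$. Hence

$$\|B(\mathbb EU)(\mathbb EU')B\Pi_t\|\le\exp(CtA^t-A^{2t})\le\epsilon .$$

Combining (13), (14) and these estimates gives

$$\mathbb E_\zeta\|P^T\Pi_t\|\le CJ^{T/2}\big(\sqrt{tp}+p^{-2}A^t\epsilon\big).$$

Condition (2) implies $A\le\alpha^{-1/200}$. Since $\frac1{32}-\frac1{50}-\frac1{200}\ge\frac1{200}$, this proves (10). ∎

## Appendix C. Proofs of Theorems 1 and 2

We write $P^*$ for the transpose of $P$. On densities supported in $\Omega$, it advances the law of the chain by one step.

**Proof of Theorem 1.** Under (2), Proposition 5 applies with $u=0$. For a smooth density $g$ supported in $\Omega$, transposing (5) gives

$$(P^*)^kg=\sum_jz_j^{-k}F_j^*g+O(\lambda^k)\quad\text{in }L^2.\tag{15}$$

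These iterates approach the ball of radius 2 in a fixed finite-dimensional subspace of $L^1(\Omega)$. Smooth densities are dense and $P^*$ is an $L^1$ contraction, so this compact set attracts every density.

Lasota, Li and Yorke [24] proved the following for any Markov operator on $L^1$ with such a compact attracting set. There are finitely many densities $g_l$ with disjoint supports, permuted by the operator, and linear functionals $b_l$, such that

$$\Big\|(P^*)^k\Big(g-\sum_lb_l(g)g_l\Big)\Big\|_1\to0\quad\text{for every }g\in L^1.$$

Let $\tau$ be the order of the permutation, and let the $\mu_i$ be the averages of the $g_l$ over its cycles. Every absolutely continuous stationary measure is a convex combination of the $\mu_i$. They are therefore extreme among stationary measures, and so ergodic.

Comparing with (15) shows that $F_j^*g=0$ unless $z_j^\tau=1$. This proves part 2.

For part 1, let $h(x)$ be the probability that the empirical measure from $x$ converges to some $\mu_i$. Then $Ph=h$ on $\Omega$. By the ergodic theorem, $h=1$ almost everywhere for each $\mu_i$. For every density $g$,

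$$\int hg=\int h\,(P^*)^kg\longrightarrow1.$$

Hence $h=1$ Lebesgue-almost everywhere. ∎

**Proof of Theorem 2.** Under (3), Proposition 5 applies for all $|u|\le s$. Since $\dim X\le2d$, the space $H^{s-3/2}$ embeds in $C(X)$.

Let $F$ be the term of (5) with $z_j=1$. For smooth $f$, the averages $\frac1t\sum_{k<t}P^kf$ converge uniformly to $Ff$. By approximation, $F$ extends to a finite-rank operator on $C(X)$ with the same property.

*Part 1.* If $\mu$ is stationary on $\Omega$, then $\mu(f)=\mu(Ff)$. All norms on the range of $F$ are equivalent. The case $u=-s$ of Proposition 5 therefore gives, for smooth $f$,

$$|\mu(f)|\le\|Ff\|_\infty\le C\|Ff\|_{H^{-s-1/2}}\le C\|f\|_{H^{-s}}.$$

So $\mu$ has a density in $H^s$, and hence is a convex combination of the $\mu_i$.

For $x\in\Omega$, the functional $f\mapsto Ff(x)$ is a stationary probability measure. Thus $Ff=\sum_ih_i\,\mu_i(f)$ on $\Omega$, where $h_i\ge0$ and $\sum_ih_i=1$. Because the $\mu_i$ are linearly independent, each $h_i$ is continuous and satisfies $Ph_i=h_i$ on $\Omega$.

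The identity $\mu_i(Ff)=\mu_i(f)$ gives $\mu_i(h_i)=1$, so $h_i=1$ on the support of $\mu_i$. The supports are therefore disjoint. Each support is a trap. Conversely, every trap is compact, so it carries a stationary measure and contains one of the supports. This proves part 1.

*Part 2.* Expand the resolvent at $z=1$ as $F/(1-z)+G+O(|1-z|)$. Multiplying by $I-zP$ gives

$$(I-P)G=I-F,\qquad G:H^s\to H^{s-1/2}.\tag{16}$$

For smooth $f$, the function $Gf$ is bounded. By (16), $\sum_{k<t}(f-Ff)(x_k)$ is a martingale with bounded increments plus a bounded term, so it is almost surely $o(t)$.

The bounded martingales $h_i(x_k)$ converge almost surely to limits $a_i$. Using a countable dense set of functions $f$, we conclude that the empirical measure converges to $\sum_ia_i\mu_i$. Testing this limit against $h_i(1-h_i)$ gives $a_i(1-a_i)=0$. The limit is therefore one of the $\mu_i$, and it equals $\mu_i$ with probability $\mathbb Ea_i=h_i(x_0)$.

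*Part 3.* The proof of Theorem 1 shows that $F_jf$ vanishes on $\Omega$ unless $z_j^\tau=1$. Averaging (5) over $\tau$ consecutive times gives

$$\sup_\Omega\Big|\frac1\tau\sum_{k<\tau}P^{t+k}f-Ff\Big|\le C\lambda^t\|f\|_{H^s}.$$

After subtracting a constant, a 1-Lipschitz function on $\Omega$ is uniformly within $C\varepsilon$ of a function of $H^s$ norm at most $C\varepsilon^{-s}$. Taking $\varepsilon=\lambda^{t/(s+1)}$ proves the claim, with a new value of $\lambda$. ∎

## Appendix D. Proof of Theorem 3

Subscripts $S$ and $\mathcal D$ refer to $\nu_S$ and $\nu_{\mathcal D}$. We work in $H^{s-1}$. Convergence in probability refers to the pair $(\omega,S)$, restricted to $\omega\in\mathcal O$.

Disjoint minibatches of $S$ are independent. A variance calculation therefore gives $P_Sg\to P_{\mathcal D}g$ in probability for each fixed $g\in H^{s-1}$. The operators $P_S$ are bounded uniformly in $S$, so the same holds for each fixed power. The same calculation, applied to a finite net of pairs $(w,g)$ in Assumption N, shows that $\nu_S$ satisfies that assumption with constants $(\alpha,\rho_*/2)$ with probability tending to one.

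Define $R_S=R_S(1)$ and $E_S=E_S(1)$ as in Section 4, using the value $t_0(\omega)$ of online SGD. Each term of the series for $R_S$ converges in operator norm, in probability, to the corresponding term for $R_{\mathcal D}$, because $\Pi$ and $\Pi_t$ have finite rank. Proposition 4 is uniform in $\nu$, so (6) controls the tails uniformly in probability. Hence $R_S$ is well defined with probability tending to one, and

$$\|R_S-R_{\mathcal D}\|_{H^{s-1}}\to0\quad\text{in probability}.$$

The operators $E_S:H^{s-1}\to C(X)$ are bounded uniformly in $S$.

Since $R_{\mathcal D}$ is compact, there is a finite-rank operator $R'$, with range consisting of trigonometric polynomials, such that $\|R'-R_{\mathcal D}\|_{H^{s-1}}\le1/4$. Equations (7) and (16) give

$$(I-P_S)(E_S+G_{\mathcal D}R')=I+\Delta_S-F_{\mathcal D}R',$$

where

$$\Delta_S=R'-R_S+(P_{\mathcal D}-P_S)G_{\mathcal D}R'.$$

With probability tending to one, $\|\Delta_S\|_{H^{s-1}}\le1/2$. On this event, for any $z$, put

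$$g=(I+\Delta_S)^{-1}\ell(z,\cdot),\qquad\Psi=(E_S+G_{\mathcal D}R')g .$$

Online SGD has one minimal trap, so by the proof of Theorem 2 the function $F_{\mathcal D}R'g$ is constant on $\Omega$. Call this constant $\langle\ell_z\rangle_S$. Uniformly in $z$, we have

$$\Psi-P_S\Psi=\ell(z,\cdot)-\langle\ell_z\rangle_S\quad\text{on }\Omega,\qquad\|\Psi\|_\infty\le C(\omega).$$

Summing along SGD on $S$ gives a martingale with bounded increments plus a bounded term. This proves part 1.

A minibatch contains the replaced example with probability $m/n$, so $\|(P_{S'}-P_S)\Psi\|_\infty\le2C(\omega)m/n$. On $\Omega$,

$$\ell(z,\cdot)-\langle\ell_z\rangle_S=(\Psi-P_{S'}\Psi)+(P_{S'}-P_S)\Psi .$$

Along SGD on $S'$, the first term on the right has time average zero almost surely, and the second is at most $2C(\omega)m/n$ in absolute value. This proves part 2. ∎
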